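\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}

\title{\bf Linear Lyapunov--Metzler inequalities and convergent LMI synthesis for robust switched systems control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a convex method for designing switching laws for continuous-time polynomial switched systems, under a finitely valued or polytopic disturbance. The unknowns are one polynomial per mode. They are coupled by Lyapunov--Metzler inequalities whose Metzler matrix is fixed in advance, so that the design problem is a linear matrix inequality (LMI). On a finite horizon with compact state constraints, each solution with positive objective yields a hysteresis feedback with certified worst-case cost and number of switches. As the order $d$ grows, these upper bounds converge to the best cost that a causal strategy can guarantee while meeting the constraints with a positive margin. When the constraints are inactive, exchanging the players gives lower bounds, and the two hierarchies enclose the upper value of the differential game within $O((\log d/d)^{1/4})$. For linear modes with positive definite quadratic costs on an infinite horizon, a homogeneous version is feasible at some order exactly when the system is robustly stabilizable. It then approximates the optimal guaranteed cost arbitrarily well.
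\end{abstract}

\section{Introduction}

A switched system is controlled by selecting, at each instant, one of finitely many vector fields. A designer wants this selection to be a feedback which switches finitely often, withstands disturbances, and has a certified cost close to the optimum. Two families of methods based on matrix inequalities each deliver a part of this.

The first family relies on occupation measures \cite{LHPT}. Claeys, Daafouz and Henrion \cite{CDH} attach one measure to each mode. They obtain LMI relaxations whose size is linear in the number of modes and whose values converge to the relaxed optimal cost. Rates for related hierarchies are proved in \cite{KHJrates,STL}. These values are \emph{lower} bounds, and the trajectory extracted from the moments must be refined and validated by other means. Density formulations \cite{PPR,KHJdesign} do produce controllers, with guarantees for almost all initial states or on average, and without an opponent. An opponent is a serious obstacle, since the Hamiltonian of the Isaacs equation is in general neither convex nor concave.

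The second family relies on multiple Lyapunov functions. The Lyapunov--Metzler inequalities of Geromel and Colaneri \cite{GC} give a switching law and an \emph{upper} bound on its cost. They are bilinear, because the Metzler matrix coupling the modes is unknown, and they are conservative. Converse theorems exist for minima of arbitrarily many quadratic forms \cite{LZ}, but the search for these forms is again nonconvex. This nonconvexity, and the unknown distance to optimality, are the difficulties that motivate \cite{CDH}.

We show that both can be removed. The Metzler coupling is applied to steeply decreasing transforms of the Lyapunov functions $V_j$, namely $e^{-qV_j}$ or $V_j^{-q}$. One universal Metzler matrix then suffices, the design problem is an LMI, and the conservatism vanishes along the hierarchy, even against an opponent.

Several ingredients have a history. The logarithmic transformation and its link with differential games are classical in stochastic control \cite{Fleming,FM}. It is combined with sums of squares (SOS) in \cite{LHB}, for diffusions whose noise matches the control cost. Extreme moments of random linear systems are related to control problems in \cite{AK}. The closest convex formulation that we know is that of Wu et al.\ \cite{Wu}, who randomize the control to obtain inner approximations of reach-avoid sets in discrete time, without cost or opponent. In continuous time, averaging over the control retains only the mean vector field, which is why we need one function per mode. Approximating a value function by one function per control goes back at least to \cite{CDE}, see also \cite{BJ}. Our converse argument starts from extremal aiming and inf-convolution \cite{KS,CLSS}, and hysteresis switching is standard \cite{Liberzon}.

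\subsection*{Organization of the paper}

\S\ref{sec:lp} states the problem, the LMI and the switching law. \S\ref{sec:conv} proves convergence, with a bound on the order. \S\ref{sec:ext} treats two-sided bounds for games and the infinite-horizon linear quadratic problem. \S\ref{sec:ex} gives an example.

\subsection*{Contributions}

The main result, Theorem \ref{th:conv}, concerns polynomial data, a compact state set and a finite horizon. Whatever a causal strategy can guarantee with a constraint margin of order $\sqrt\eps$ is certified, up to a cost $O(\eps)$, by an LMI of order $O(\eps^{-4}\log(1/\eps))$. No controllability or regularity of the value function is assumed. The exponent does not depend on the dimension, although the constants do. By Theorem \ref{th:sound}, the solution of the LMI is itself the controller.

When the constraints are inactive, Theorem \ref{th:game} encloses the solution of the Isaacs equation at a given point between two converging LMI bounds. For linear modes and positive definite quadratic costs, Theorem \ref{th:lq} gives a convex and asymptotically exact replacement for Lyapunov--Metzler design, without a bound on the order.

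\subsection*{Preliminaries}

The Euclidean norm is $|\cdot|$. For a polynomial or a power series $P=\sum_\alpha P_\alpha z^\alpha$ we set $\|P\|:=\sum_\alpha|P_\alpha|$, so that $\|PP'\|\le\|P\|\,\|P'\|$. Nonnegative polynomials which are univariate or quadratic are SOS. We write $s_+:=\max(s,0)$, and $\bar v:=\frac1m\sum_{j=1}^m v_j$ for the mean of functions $v_1,\dots,v_m$. Unless stated otherwise, $C$ denotes a positive constant which depends only on the problem data and may change from line to line.

\section{Modal linear program}\label{sec:lp}

\subsection{Problem statement}

Consider the system and cost
\begin{equation}\label{eq:sys}
\dot x=f_{\sigma(t)w(t)}(t,x),\quad x(0)=x_0,\qquad
J=\int_0^T l_{\sigma(t)w(t)}(t,x(t))\,\diff t .
\end{equation}
The state is $x\in\R^n$, the control is the mode $\sigma(t)\in\{1,\dots,m\}$, and the disturbance is a measurable signal $w(t)\in W:=\{1,\dots,r\}$. The state must remain in $X:=\{x: g_k(x)\ge0\ \forall k\}$ and end in $X_T:=\{x:h_k(x)\ge0\ \forall k\}$. Both lists of inequalities are finite, and the second may be empty. Put
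\[
z:=(t,x)\in\R^N,\quad N:=n+1,\quad z^0:=(0,x_0),\quad K:=[0,T]\times X,
\]
and let $F_{jw}:=(1,f_{jw})$ and $\Lc_{jw}v:=\nabla v\cdot F_{jw}$.

Let $Q_d$ be the cone of sums of products $s\,g$ of degree at most $2d$, where $s$ is SOS and $g$ is one of $1$, $t$, $T-t$, $1-|z|^2$, $g_k$.

\begin{assumption}\label{as}
The functions $f_{jw}$, $l_{jw}$, $g_k$, $h_k$ are polynomials of degree less than some $d_0\ge2$. The set $K$ contains $z^0$ and lies in the closed unit ball, and $l_{jw}\in Q_{d_0}$.
\end{assumption}

The assumption holds throughout, except in \S\ref{sec:lq} and \S\ref{sec:ex}. For polynomial data with $X$ compact and $x_0\in X$, it is only a normalization: rescale $t$ and $x$, and add a common constant to the Lagrangians (see Lemma \ref{lem:cert}). Elements of $Q_d$ are nonnegative on $K$.

\begin{definition}[Strategy]\label{def:strat}
A strategy assigns to each disturbance $w$ a right-continuous switching signal $\sigma[w]$, with finitely many switches on bounded intervals, such that $\sigma[w]=\sigma[w']$ on $[0,t]$ whenever $w=w'$ almost everywhere on $[0,t]$. It has margin $\rho$ if, for every disturbance, the trajectory satisfies $g_k(x(t))\ge\rho$ on $[0,T]$ and $h_k(x(T))\ge\rho$, for all $k$.
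\end{definition}

A strategy may thus use the whole past of the state and of the disturbance. Let $p(\rho)$ be the infimum of $\sup_wJ$ over strategies with margin $\rho$, with $\inf\emptyset=+\infty$. It is nondecreasing in $\rho$. Our goal is the \emph{optimal guaranteed cost}
\[
p^\circ:=\lim_{\rho\downarrow0}p(\rho).
\]

\begin{remark}
For $r=1$ this is the problem of \cite{CDH}, with a terminal set and strictly satisfied constraints. A prescribed terminal point must be replaced by a neighborhood, since otherwise $p^\circ=+\infty$. We do not claim that $p^\circ=p(0)$ in general.
\end{remark}

\subsection{Modal inequalities and LMI hierarchy}

Fix $q>0$ and an order $d$. The unknowns are polynomials $v_1,\dots,v_m$ and SOS polynomials $s_{jk},s'_{jk}$ in $z$, all of degree at most $2d$. We maximize $\bar v(z^0)$ subject to
\begin{subequations}\label{eq:lmi}
\begin{align}
\Lc_{jw}v_j+\bar v-(2+q\,l_{jw})\,v_j&\in Q_d,\label{eq:a}\\
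s_{jk}\,g_k-v_j&\in Q_d,\label{eq:b}\\
s'_{jk}\,h_k-v_j(T,\cdot)&\in Q_d,\label{eq:c}\\
1-v_j(T,\cdot)&\in Q_d,\label{eq:d}
\end{align}
\end{subequations}
for all $j,w,k$. This is an LMI problem, and zero is feasible. Define
\[
\overline p_{q,d}:=-\frac1q\log\sup\bar v(z^0),
\]
with the value $+\infty$ if the supremum is zero.

In \eqref{eq:a}, the term $\bar v-v_j$ is the Lyapunov--Metzler coupling for the matrix $\frac1m\mathbf 1\mathbf 1^\top-I$. The remaining term $-v_j$ pays for hysteresis.

The following interpretation is not used in the proofs. The multipliers of \eqref{eq:a} are modal occupation measures of a process whose mode is redrawn uniformly at the ticks of a Poisson clock, and whose mass is discounted at rate $1+ql$. Only the disturbance still takes decisions, which explains the linearity. For large $q$, the surviving mass comes mostly from the rare mode sequences that happen to play well.

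\subsection{Switching law}

\begin{definition}[Hysteresis law]\label{def:law}
Start in a mode $j$ maximizing $v_j$ at the initial point. Keep the current mode $j$ until the first instant at which $\max_iv_i=2v_j$. Then switch to a maximizing mode and repeat. Ties go to the smallest index.
\end{definition}

\begin{theorem}\label{th:sound}
Let $(v_j)$ satisfy \eqref{eq:lmi} with $\beta:=\bar v(z^0)>0$. Then the hysteresis law is a strategy with a positive margin and a positive dwell time. For every disturbance, its cost $J$ and its number of switches $n_\sigma$ satisfy
\begin{equation}\label{eq:guarantee}
J+\frac{\log2}{q}\,n_\sigma\le-\frac1q\log\beta .
\end{equation}
In particular $p^\circ\le\overline p_{q,d}$ for all $q$ and $d$.
\end{theorem}

\begin{proof}
Consider the closed loop as long as it is defined and remains in $K$. Initially $v_\sigma\ge\beta$. Between switches $\bar v\le\max_iv_i\le2v_\sigma$, so \eqref{eq:a} gives $\frac{\diff}{\diff t}v_\sigma\ge q\,l_{\sigma w}v_\sigma$. Each switch doubles $v_\sigma$. Hence, if $n_\sigma(t)$ counts the switches up to time $t$,
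\begin{equation}\label{eq:growth}
v_{\sigma(t)}(t,x(t))\ge\beta\,2^{n_\sigma(t)}\exp\Big(q\int_0^tl_{\sigma w}\Big)\ge\beta .
\end{equation}
Let $S>0$ bound all the $s_{jk}$ and $s'_{jk}$ on $K$. By \eqref{eq:b} and \eqref{eq:growth} we have $g_k(x(t))\ge\beta/S$, so the state cannot leave $X$.

The quantity $2v_\sigma-\max_iv_i$ is at least $\beta$ at the start and just after each switch. It varies at a bounded speed and must vanish for the next switch to occur. This gives a dwell time independent of $w$. The closed loop is therefore defined on $[0,T]$, and it is causal by construction.

At time $T$, \eqref{eq:c} gives $h_k(x(T))\ge\beta/S$, and \eqref{eq:d} with \eqref{eq:growth} gives \eqref{eq:guarantee}.
\end{proof}

The same proof applies from every point of $K$ at which $\bar v>0$, so one solution provides a feedback on that whole set.

\section{Convergence of the LMI hierarchy}\label{sec:conv}

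\begin{theorem}\label{th:conv}
Under Assumption \ref{as}, there are constants $C,\eps_0>0$, depending only on the problem data, such that
\[
p^\circ\le\overline p_{q,d}\le p(C\sqrt\eps)+C\eps
\]
whenever $0<\eps\le\eps_0$, $q\ge C\eps^{-3}\log(1/\eps)$ and $d\ge Cq/\eps$.
\end{theorem}

The parameter $q$ can be chosen without knowing the constants. Put
\[
\eps_d:=(\log d/d)^{1/4},\qquad q_d:=d\,\eps_d,\qquad \overline p_d:=\overline p_{q_d,d}.
\]

\begin{corollary}\label{cor:rate}
We have $\overline p_d\to p^\circ$. If $p^\circ$ is finite and $p(\rho)=p^\circ$ for some $\rho>0$, then $\overline p_d-p^\circ=O(\eps_d)$. If $p^\circ$ is finite and $p(\rho)=p^\circ+O(\rho)$, then $\overline p_d-p^\circ=O(\sqrt{\eps_d})$.
\end{corollary}

\begin{proof}
Take $\eps=C'\eps_d$. Then $q_d/\eps=d/C'$ and $q_d\eps^3=C'^3\log d$. Theorem \ref{th:conv} applies for a large constant $C'$ and all large $d$.
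\end{proof}

The proof of Theorem \ref{th:conv} has two steps. A strategy is first converted into finitely many quadratic functions $\Phi_a$, each of which decreases under some mode near the point $a$. We then let $v_j$ be essentially the sum of the $e^{-q\Phi_a}$ assigned to mode $j$. Away from $a$, the term $e^{-q\Phi_a}$ may violate the differential inequality. But there it is exponentially smaller than another term, which the coupling $\bar v$ makes available.

\subsection{Elementary certificates}

Let $\Omega:=[0,T]\times[-1,1]^n$ and $Q_*:=Q_{2d_0}$.

\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item[(i)] If $\deg P\le k$, then $\|P\|+P\in Q_k$.
\item[(ii)] An affine function which is nonnegative on $\Omega$ belongs to $Q_1$.
\item[(iii)] If $\deg P\le d_0$, $y\in[-2,2]^N$ and $\delta>0$, then
\[
P-P(y)+\delta+C\delta^{-1}\|P\|^2\,|z-y|^2\in Q_* .
\]
If $P$ does not depend on $t$, the time coordinate may be omitted from $|z-y|^2$.
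\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $2(1\pm z^\alpha)=(1\pm z^\alpha)^2+(1-z^{2\alpha})$. The last term telescopes into a sum of squared monomials multiplied by factors $1-z_i^2=(1-|z|^2)+\sum_{i'\ne i}z_{i'}^2$. Thus $1\pm z^\alpha\in Q_{|\alpha|}$. Sum over the monomials of $P$.

(ii) By Farkas' lemma, the function is a nonnegative combination of $1$, $t$, $T-t$ and the $1\pm x_i$.

(iii) Assume $P\neq0$. Write $P-P(y)=\sum_i(z_i-y_i)P_i$, summing over the variables that occur in $P$, with $\deg P_i<d_0$ and $\|P_i\|\le B:=C\|P\|$. For $\alpha:=\delta/(NB^2)$, the polynomial
\[
(z_i-y_i)P_i+\alpha P_i^2+(z_i-y_i)^2/(4\alpha)
\]
is a square, and $\alpha(B^2-P_i^2)\in Q_*$ by (i). Add these polynomials over $i$.
\end{proof}

\subsection{From a strategy to quadratic functions}

The next lemma says that the disturbance can react to the current mode.

\begin{lemma}\label{lem:react}
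Let a strategy on $[0,T']$, a disturbance $w$, a time $t_0<T'$ and a map $\omega:\{1,\dots,m\}\to W$ be given. There is a disturbance $w'$, equal to $w$ on $[0,t_0)$, such that $w'(t)=\omega(\sigma[w'](t))$ on $[t_0,T')$.
\end{lemma}

\begin{proof}
Put $w_0:=w$. Given $w_k$ and $t_k<T'$, let $j_k:=\sigma[w_k](t_k)$. Let $w_{k+1}$ equal $w_k$ before $t_k$ and $\omega(j_k)$ from $t_k$ on. By causality $\sigma[w_{k+1}](t_k)=j_k$. Let $t_{k+1}>t_k$ be the next switching time of $\sigma[w_{k+1}]$, or $T'$ if there is none.

Suppose that $T'$ is never reached. Take a disturbance equal to $w_k$ on $[0,t_k)$ for every $k$. By causality it produces a switch at each of $t_1,t_2,\dots$, contrary to Definition \ref{def:strat}. So the construction stops, and the last $w_k$ is the required $w'$.
\end{proof}

Let $L\ge1$ bound $|F_{jw}|$, $|l_{jw}|$ and the Lipschitz constants of $F_{jw}$, $l_{jw}$, $g_k$, $h_k$ on $[-2,2]^N$. Since $T\le1$, the worst-case cost of a strategy with positive margin lies in $[0,L]$.

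\begin{proposition}\label{prop:pieces}
There is a constant $C_1$ with the following property for all small $\eps>0$. Suppose that a strategy has margin $C_1\sqrt\eps$ and worst-case cost $\gamma$. Then there is a set $Z\subset\Omega$ with $z^0\in Z$ and $|Z|\le C\eps^{-5N}$, and for each $a\in Z$ there are a quadratic polynomial $\Phi_a$, a mode $j(a)$ and a number $\lambda_a\in[0,\eps^{-1/2}]$, such that:
\begin{enumerate}
\item[(P1)] $\|\Phi_a\|\le C/\eps$, each difference $\Phi_a-\Phi_{a'}$ is affine, and $\Phi_{z^0}(z^0)\le\gamma+C\eps$;
\item[(P2)] $(\Lc_{j(a)w}\Phi_a+l_{j(a)w})(a)\le-3\eps$ for all $w$;
\item[(P3)] $\max_{a'\in Z}(\Phi_a-\Phi_{a'})(z)\ge|z-a|^2/\eps-C\eps^4$ for all $z\in\Omega$;
\item[(P4)] for all $k$, the cone $Q_*$ contains
\[
\Phi_a-\gamma-2+\lambda_ag_k,\qquad
\Phi_a(T,\cdot)-\gamma-2+\lambda_ah_k,\qquad
\Phi_a(T,\cdot)-\eps .
\]
\end{enumerate}
\end{proposition}

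\begin{proof}
The constant $C_1$ is chosen last, and no other constant depends on it.

\emph{Step 1: visited points.} Extend the strategy to $T':=T+1/L$ by keeping its last mode. All motions remain in $[-2,2]^N$. Let $\Sc$ be the closure of the set of pairs
\[
(y,c)=\Big((t,x(t)),\ \gamma-\int_0^tl_{\sigma w}\Big)
\]
over all disturbances and all $t\in[0,T']$. This set is compact. Writing $y=(t_y,x_y)$, its points satisfy
\begin{equation}\label{eq:S}
\begin{gathered}
c\ge-L(t_y-T)_+\ge-1,\qquad g_k(x_y)\ge C_1\sqrt\eps-L^2(t_y-T)_+,\\
h_k(x_y)\ge C_1\sqrt\eps-L^2|t_y-T| .
\end{gathered}
\end{equation}
Let $\mu(t):=e^{-3Lt}/\eps$ and $c_0:=e^{-3LT'}$, so that $c_0/\eps\le\mu\le1/\eps$ on $[0,T']$. With $b:=3+L^2/(4c_0)$, define
\begin{align*}
\Psi_{y,c}(z)&:=c+\mu(t_y)|z-y|^2+b\eps(1+T-t),\qquad (y,c)\in\Sc,\\
\Psi_*(z)&:=\gamma+2+2L(T-t).
\end{align*}
Let $U$ be the pointwise minimum of all these functions. For $a\in\Omega$ choose one of them, denoted by $\Psi_a$, with $\Psi_a(a)=U(a)$.

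\emph{Step 2: choice of the mode.} We show that some mode $j=j(a)$ satisfies
\begin{equation}\label{eq:descent}
(\Lc_{jw}\Psi_a+l_{jw})(a)\le-3\eps\quad\text{for all }w .
\end{equation}
If $\Psi_a=\Psi_*$, the left side is at most $-L$ for every mode.

Otherwise $\Psi_a=\Psi_{y,c}$. From $\Psi_a(a)\le\Psi_*(a)\le3L+2$ and $c\ge-1$ we get
\begin{equation}\label{eq:near}
(t_y-T)_+\le|a-y|\le C\sqrt\eps ,
\end{equation}
so $t_y<T'$ for small $\eps$. The point $(y,c)$ minimizes $G(y,c):=c+\mu(t_y)|a-y|^2$ over $\Sc$. With $\mu=\mu(t_y)$, the derivative of $G$ along a motion driven by $(j,w)$ is
\[
\dot G_{jw}=-l_{jw}(y)-3L\mu|a-y|^2-2\mu\,(a-y)\cdot F_{jw}(y).
\]

We claim that some $j$ has $\dot G_{jw}\ge0$ for all $w$. If not, choose $\omega$ with $\dot G_{j\omega(j)}<0$ for every $j$. These $m$ derivatives stay below a negative constant on a neighborhood of $(y,c)$. Take points of actual motions converging to $(y,c)$, and continue each motion as in Lemma \ref{lem:react} for a fixed short time. The endpoints belong to $\Sc$, and $G$ has decreased by a fixed positive amount. This contradicts minimality.

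For this mode $j$ and every $w$,
\begin{align*}
(\Lc_{jw}\Psi_a+l_{jw})(a)&=2\mu\,(a-y)\cdot F_{jw}(a)+l_{jw}(a)-b\eps\\
&\le-\dot G_{jw}-L\mu|a-y|^2+L|a-y|-b\eps\\
&\le L/(4\mu)-b\eps\le-3\eps .
\end{align*}

\emph{Step 3: localization.} Let $Z\subset\Omega$ contain $z^0$, have at most $C\eps^{-5N}$ points, and come within $\eps^5$ of every point of $\Omega$. Let $\mu_a\in[0,1/\eps]$ be the coefficient of $|z|^2$ in $\Psi_a$, and put
\[
\Phi_a(z):=\Psi_a(z)+(2/\eps-\mu_a)\,|z-a|^2 .
\]
All the $\Phi_a$ have the same quadratic part. Since $(z^0,\gamma)\in\Sc$, we have $\Phi_{z^0}(z^0)=U(z^0)\le\gamma+2b\eps$. This gives (P1). Property (P2) follows from \eqref{eq:descent}, because $\nabla\Phi_a(a)=\nabla\Psi_a(a)$.

For (P3), note that $\Phi_a\ge U+|z-a|^2/\eps$. The functions $U$ and $\Phi_{a'}$ are $C/\eps$-Lipschitz on $\Omega$ and agree at $a'$. Choosing $a'$ within $\eps^5$ of $z$ gives $\Phi_{a'}(z)\le U(z)+C\eps^4$.

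\emph{Step 4: constraints.} If $\Psi_a=\Psi_*$, then (P4) holds with $\lambda_a=0$. Otherwise put $\lambda_a:=\eps^{-1/2}$. Apply Lemma \ref{lem:cert}(iii) at $y$ to $\lambda_ag_k$ and to $\lambda_ah_k$. Take for $\delta$ a constant so large that the coefficient of $|x-x_y|^2$ is at most $c_0/\eps$. It follows that $Q_*$ contains
\begin{gather*}
\Phi_a+\lambda_ag_k-\big[c-\delta+\lambda_ag_k(x_y)\big],\\
\Phi_a(T,\cdot)+\lambda_ah_k-\big[c-\delta+\lambda_ah_k(x_y)+\mu\,(T-t_y)^2\big].
\end{gather*}
By \eqref{eq:S} and \eqref{eq:near}, the first bracket is at least $C_1-C$. With $s:=\lambda_a|T-t_y|$, the second is at least $C_1-1-\delta-L^2s+c_0s^2\ge C_1-C$. Choose $C_1$ so that both exceed $L+2\ge\gamma+2$.

Finally, for all $x\in\R^n$,
\[
\Phi_a(T,x)\ge-L|T-t_y|+\mu\,(T-t_y)^2+b\eps\ge3\eps .
\]
Thus $\Phi_a(T,\cdot)-\eps$ is a nonnegative quadratic, hence SOS.
\end{proof}

\subsection{From quadratic functions to sums of squares}

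\begin{proof}[Proof of Theorem \ref{th:conv}]
The first inequality is in Theorem \ref{th:sound}. For the second, take any strategy with margin $C_1\sqrt\eps$, and let $\gamma$ be its worst-case cost. If there is no such strategy, there is nothing to prove. It suffices to show that $\overline p_{q,d}\le\gamma+C\eps$.

With the objects of Proposition \ref{prop:pieces}, put $Z_j:=\{a\in Z:j(a)=j\}$ and
\[
E_a:=e^{-q\Phi_a},\qquad E:=\sum_{a\in Z}E_a,\qquad \kappa:=e^{-q(\gamma+1)},\qquad
\tilde v_j:=\sum_{a\in Z_j}E_a-\kappa .
\]
We write exact certificates for the entire functions $\tilde v_j$, and then truncate them. For small $\eps$ we have $q\eps\ge2$ and $e^{q\eps}\ge2|Z|$.

\emph{Step 1: a local certificate.} Let $P_{aw}:=-(\Lc_{j(a)w}\Phi_a+l_{j(a)w})$. Then $\deg P_{aw}\le d_0$, $\|P_{aw}\|\le C/\eps$ and $P_{aw}(a)\ge3\eps$. Lemma \ref{lem:cert}(iii) with $\delta=\eps$ gives a constant $C_2$ such that
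\[
P_{aw}-2\eps+C_2\eps^{-3}|z-a|^2\in Q_* .
\]
Put $\eta:=\eps^2/\sqrt{NC_2}$ and $\xi_{ai}:=(z_i-a_i)/\eta$. Since $q\eps\ge2$,
\begin{equation}\label{eq:B}
B_{aw}:=qP_{aw}-2+\frac{q\eps}{N}\sum_{i=1}^N(\xi_{ai}^2-1)\in Q_* .
\end{equation}

\emph{Step 2: four univariate functions.} Set
\[
\nu:=\frac{q\eta^2}{\eps}=\frac{q\eps^3}{NC_2},\qquad R:=m|Z|q\eps\le C\nu\,\eps^{-5N-2}.
\]
If the constant in the hypothesis on $q$ is large enough, then $\nu\ge2$ and $e^{\nu/3}\ge8R$. Consider
\begin{equation}\label{eq:four}
\begin{gathered}
e^u,\qquad \varphi(u):=e^u-1-u,\qquad \psi(u):=(e^u-1)/u,\\
\chi(u):=e^{-\nu/3}\cosh u-R\,(u^2/\nu^2-1).
\end{gathered}
\end{equation}
Their Taylor polynomials of any even degree $D\ge\nu$ are nonnegative on $\R$, hence SOS. For $e^u$ this is classical. It follows for $\varphi$ and $\psi$, because
\[
\varphi(u)=u^2\int_0^1(1-s)e^{su}\,\diff s,\qquad \psi(u)=\int_0^1e^{su}\,\diff s .
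\]
For $\chi$, let $2k$ be the largest even integer not exceeding $\nu$. Then
\[
\frac{\nu^{2k}}{(2k)!}\ge\frac{(2k)^{2k}}{(2k)!}\ge2^{2k-1}\ge2^{\nu-3}\ge\frac18e^{2\nu/3}.
\]
Keep only the term of degree $2k$ of $\cosh$. At $u=\nu\xi$, the Taylor polynomial of $\chi$ is then at least $R(\xi^{2k}-\xi^2+1)\ge0$.

Call a function \emph{elementary} if it is a finite sum of products $P\,\phi_1(u_1)\phi_2(u_2)$, where $P\in Q_*$, each $\phi_i$ is one of the functions \eqref{eq:four}, and each $u_i$ is a polynomial of degree at most two. A factor may be $e^0=1$.

\emph{Step 3: the differential inequality.} Fix $a$, $i$ and a sign. The functions
\[
u_{a'}:=q(\Phi_a-\Phi_{a'}),\qquad \ell:=\nu(\pm\xi_{ai}-1/3)
\]
are affine. By (P3) and the inequality $\xi^2\ge\pm\xi-1/4$, we have on $\Omega$, for small $\eps$,
\[
\max_{a'}u_{a'}\ge\nu(\xi_{ai}^2-C\eps)\ge\ell .
\]
The minimax theorem gives a probability vector $(\pi_{a'})$ such that $\Delta:=\sum_{a'}\pi_{a'}u_{a'}-\ell$ is nonnegative on $\Omega$. By Lemma \ref{lem:cert}(ii), $\Delta\in Q_1$. Since $E_{a'}=E_ae^{u_{a'}}$,
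\[
E-E_ae^{\ell}=\sum_{a'}(1-\pi_{a'})E_{a'}
+e^{\ell-q\Phi_a}\Big(\Delta+\sum_{a'}\pi_{a'}\,\varphi(u_{a'}-\ell)\Big),
\]
which is elementary. Average over the two signs and add $E_a\,\chi(\nu\xi_{ai})$. This shows that
\[
H_{ai}:=E-R\,E_a(\xi_{ai}^2-1)
\]
is elementary. By \eqref{eq:B} and the definition of $R$,
\begin{align*}
&\Lc_{jw}\tilde v_j+\frac1m\sum_{j'}\tilde v_{j'}-(2+ql_{jw})\tilde v_j\\
&\quad=\kappa+\kappa q\,l_{jw}+\frac Em+\sum_{a\in Z_j}E_a\,(qP_{aw}-2)\\
&\quad=\kappa+\kappa q\,l_{jw}+\frac{|Z|-|Z_j|}{m|Z|}E
+\sum_{a\in Z_j}\Big(E_aB_{aw}+\frac1{m|Z|N}\sum_{i=1}^NH_{ai}\Big).
\end{align*}
So the left side of \eqref{eq:a}, evaluated at $\tilde v$, is $\kappa$ plus an elementary function.

\emph{Step 4: the boundary inequalities.} For polynomials $\Phi,g$, numbers $\theta,\lambda$, and $u:=q(\theta-\Phi)$, we have the identity
\begin{equation}\label{eq:bdry}
e^{-q\theta}-e^{-q\Phi}+q\lambda e^{-q\theta}\psi(u)\,g
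=qe^{-q\theta}\psi(u)\,(\Phi-\theta+\lambda g).
\end{equation}
Apply it with $(\Phi,\theta,\lambda,g)=(\Phi_a,\gamma+2,\lambda_a,g_k)$ and sum over $a\in Z_j$. Put
\[
\tilde s_{jk}:=qe^{-q(\gamma+2)}\sum_{a\in Z_j}\lambda_a\,\psi\big(q(\gamma+2-\Phi_a)\big).
\]
By (P4), $\tilde s_{jk}g_k-\tilde v_j$ is an elementary function plus the constant $\kappa(1-|Z_j|e^{-q})\ge\kappa/2$. The same argument with $\Phi_a(T,\cdot)$ and $h_k$ defines $\tilde s'_{jk}$ and treats \eqref{eq:c}.

Finally take $(\Phi,\theta,\lambda)=(\Phi_a(T,\cdot),\eps,0)$ in \eqref{eq:bdry}. This shows that $1-\tilde v_j(T,\cdot)$ is an elementary function plus the constant $1+\kappa-|Z_j|e^{-q\eps}\ge\kappa$.

\emph{Step 5: truncation.} Each left side of \eqref{eq:lmi}, evaluated at $\tilde v,\tilde s,\tilde s'$, has now been written as an elementary function plus a constant which is at least $\kappa/2$. Let $\Theta:=q/\eps$. In these identities, every argument $u$ of a function \eqref{eq:four} satisfies $\|u\|\le C\Theta$. The number of terms, the norms of the polynomial factors, and $R$ are all at most $e^{C\Theta}$.

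Replace each function $\phi$ of \eqref{eq:four} by its Taylor polynomial $\phi_D$ of even degree $D\ge\nu$. This turns the $\tilde v_j$ into polynomials $v_j$, and the multipliers into SOS polynomials, all of degree at most $2D$. By Step 2, it turns each elementary function into an element of $Q_{2D+2d_0}$.

For $k>2$, the $k$-th Taylor coefficient of $\phi$ lies in $[0,1/k!]$. Hence
\[
\|\phi(u)\|+\|\phi_D(u)\|\le e^{C\Theta},\qquad
\|\phi(u)-\phi_D(u)\|\le\sum_{k>D}\frac{\|u\|^k}{k!}\le2^{-D}e^{2\|u\|}.
\]
The derivative term is controlled in the same way, because $\Lc_{jw}\exp_D(u)=\exp_{D-1}(u)\,\Lc_{jw}u$. So both sides of each identity change by at most $2^{-D}e^{C\Theta}$ in norm.

Consequently each left side of \eqref{eq:lmi}, evaluated at the truncations, is the sum of
\begin{itemize}
\item a constant which is at least $\kappa/2$,
\item an element of $Q_{2D+2d_0}$,
\item a polynomial of degree at most $4D+4d_0$ and norm at most $2^{-D}e^{C\Theta}$.
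\end{itemize}
Since $\kappa\ge e^{-(L+1)q}$ and $\nu\le C\Theta$, we can choose an even $D$ with $\nu\le D\le C\Theta$ for which this last norm and all the $\|v_j-\tilde v_j\|$ are at most $\kappa/2$. By Lemma \ref{lem:cert}(i), the constraints \eqref{eq:lmi} then hold for every $d\ge4D+4d_0$.

By (P1), the objective satisfies, for small $\eps$,
\[
\bar v(z^0)\ge\frac1me^{-q(\gamma+C\eps)}-2\kappa\ge e^{-q(\gamma+(C+1)\eps)} .
\]
Thus $\overline p_{q,d}\le\gamma+(C+1)\eps$.
\end{proof}

\subsection{Computational complexity}

At a given order, \eqref{eq:lmi} has $O(mr)$ semidefinite blocks of size at most $\binom{n+1+d}{n+1}$. The linear dependence on the number of modes obtained in \cite{CDH} is therefore preserved. For a fixed problem with inactive constraints, accuracy $\eps$ is reached at order $O(\eps^{-4}\log(1/\eps))$, that is, by an LMI of size polynomial in $1/\eps$. By \eqref{eq:guarantee}, the resulting law makes $O(\eps^{-3}\log(1/\eps))$ switches.

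These are statements about size. The optimal objective $e^{-q\overline p_{q,d}}$ can be very small, so high orders will require scaling or extended precision. We make no claim about floating-point performance.

\section{Extensions}\label{sec:ext}

\subsection{Polytopic disturbances}

Suppose that $w$ ranges over a polytope and enters $f$ and $l$ affinely, and impose \eqref{eq:a} at the vertices. It then holds on the whole polytope, so Theorem \ref{th:sound} remains valid. A strategy against all disturbances restricts to one against vertex-valued disturbances, so Theorem \ref{th:conv} remains valid too. The same reasoning applies to Theorem \ref{th:lq} below.

\subsection{Two-sided bounds for differential games}

Lower bounds are obtained by designing a feedback for the disturbance. Since the disturbance can react to the current mode, its decisions are maps $\omega:\{1,\dots,m\}\to W$. Let $\Gamma:=\max_{j,w}\|l_{jw}\|$. The \emph{reversed problem} has modes $\omega$, disturbance $j$, dynamics $f_{j\omega(j)}$ and Lagrangians $\Gamma-l_{j\omega(j)}$. It satisfies Assumption \ref{as} by Lemma \ref{lem:cert}(i). Denote its LMI bounds by $\overline p^{\,\rm rev}_d$, and put
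\[
\underline p_d:=\Gamma T-\overline p^{\,\rm rev}_d .
\]
The reversed problem has $r^m$ modes in general. In the separated case $f_{jw}=f_j+f'_w$, $l_{jw}=l_j+l'_w$, we keep only the $r$ constant maps.

\begin{theorem}\label{th:game}
Suppose that there is no terminal constraint, and that for some $\rho>0$ all trajectories of \eqref{eq:sys}, for all measurable $\sigma$ and $w$, satisfy $g_k\ge\rho$ for all $k$. Then, for all large $d$,
\[
\underline p_d\le p^\circ\le\overline p_d\le\underline p_d+C(\log d/d)^{1/4}.
\]
Moreover $p^\circ=V(0,x_0)$, where $V$ is the viscosity solution of
\begin{equation}\label{eq:isaacs}
\min_j\max_w\,(\Lc_{jw}V+l_{jw})=0,\qquad V(T,\cdot)=0,
\end{equation}
with the data smoothly cut off outside a neighborhood of $K$.
\end{theorem}

\begin{proof}
We use the following classical theorem \cite{KS,Subbotin,ES}. Consider a finite-horizon game with compact control sets, whose dynamics $f$ and running cost $l$ are bounded, continuous, and Lipschitz in $(t,x)$. Assume Isaacs' condition: the minimum and the maximum of $\xi\cdot f+\xi_0l$ over the two players' controls commute, for all $(t,x,\xi,\xi_0)$. Let $\mathcal V$ be the viscosity solution of the Isaacs equation, evaluated at the initial point. Then for every $\delta>0$, each player has a sample-and-hold feedback of time, state and accumulated cost which guarantees $\mathcal V$ up to $\delta$ against all measurable inputs of the other.

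Apply this to the game between $j$ and $\omega$. For any array $(\alpha_{jw})$,
\[
\min_j\max_\omega\alpha_{j\omega(j)}=\min_j\max_w\alpha_{jw}=\max_\omega\min_j\alpha_{j\omega(j)} .
\]
If $\alpha_{jw}=\alpha_j+\alpha'_w$, this holds with constant maps only. So Isaacs' condition holds, and the equation is \eqref{eq:isaacs}.

The two sample-and-hold feedbacks are strategies for the original and the reversed problem. Hence $p^\circ\le\mathcal V+\delta$ and $p^{\circ,\rm rev}\le\Gamma T-\mathcal V+\delta$.

Conversely, any strategy for the original problem can be played against the maximizer's feedback, by applying Lemma \ref{lem:react} on successive sampling intervals. This gives $p^\circ\ge\mathcal V-\delta$. Any strategy for the reversed problem can be played against the minimizer's feedback, one sampling interval at a time. This gives $p^{\circ,\rm rev}\ge\Gamma T-\mathcal V-\delta$.

Thus $p^\circ=\mathcal V=\Gamma T-p^{\circ,\rm rev}$. In both problems every strategy has margin $\rho$, so Theorem \ref{th:sound} and Corollary \ref{cor:rate} give the result.
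\end{proof}

\subsection{Switched LQR on an infinite horizon}\label{sec:lq}

Let now $\dot x=A_{\sigma w}x$, and let the $l_{jw}(x)$ be positive definite quadratic forms. There are no constraints. Define
\[
V^*(x_0):=\inf_{\text{strategies}}\ \sup_w\int_0^\infty l_{\sigma w}(x(t))\,\diff t .
\]
The system is \emph{robustly stabilizable} if there are $c,\alpha>0$ such that, from each $x_0$, some strategy ensures $|x(t)|\le ce^{-\alpha t}|x_0|$ for all disturbances.

To respect homogeneity we replace $e^{-qV}$ by $V^{-q}$, with $q$ a positive integer. Let $\Sph$ be the unit sphere. Given a polynomial $v(x)$, the derivative of $|x|^{-2q}v(x/|x|)$ along $A_{jw}x$ equals, on $\Sph$,
\[
\mathcal D_{jw}v:=\nabla v\cdot\big(A_{jw}x-(x^\top A_{jw}x)\,x\big)-2q\,(x^\top A_{jw}x)\,v .
\]
Define $Q'_d$ like $Q_d$, in the variables $(x,s)\in\R^n\times\R$, with generators $1$, $\pm(1-|x|^2)$ and $s(q-s)$. By Putinar's theorem \cite{Putinar}, every polynomial which is positive on $\Sph\times[0,q]$ belongs to $Q'_d$ for large $d$.

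The LMI asks for polynomials $v_1(x),\dots,v_m(x)$ of degree at most $2d$ such that, for all $j,w$,
\begin{equation}\label{eq:lq}
\begin{gathered}
\mathcal D_{jw}v_j+\bar v-2v_j-l_{jw}\,\big((q+1)s\,v_j-s^{q+1}\big)\in Q'_d,\\
q^q-v_j\in Q'_d,\qquad \bar v-1/d\in Q'_d .
\end{gathered}
\end{equation}
The variable $s$ linearizes a convex term, since
\begin{equation}\label{eq:legendre}
\max_{s\ge0}\big((q+1)sv-s^{q+1}\big)=q\,v_+^{1+1/q},\quad\text{attained at } s=v_+^{1/q}.
\end{equation}

\begin{theorem}\label{th:lq}
The following are equivalent:
\begin{enumerate}
\item[(i)] the system is robustly stabilizable;
\item[(ii)] $V^*$ is bounded on $\Sph$;
\item[(iii)] the LMI \eqref{eq:lq} is feasible for some $q$ and $d$.
\end{enumerate}
For any solution of \eqref{eq:lq}, the hysteresis law applied to the functions $v_j(x/|x|)$ has a positive dwell time and stabilizes the system exponentially. Its cost from $x\ne0$ is at most $|x|^2\,\bar v(x/|x|)^{-1/q}$, for all disturbances.

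If (ii) holds and $\eps>0$, then for every large $q$ and every $d$ large enough in terms of $q$, some solution satisfies $\bar v^{-1/q}\le V^*+\eps$ on $\Sph$.
\end{theorem}

In particular, under (ii), maximizing $\bar v(x_0)$ subject to \eqref{eq:lq} approximates $V^*(x_0)$ from above to any accuracy, for any $x_0\in\Sph$.

\begin{proof}
Choose $L,\lambda>0$ such that $|A_{jw}x|\le L|x|$ and $\lambda|x|^2\le l_{jw}(x)\le L|x|^2$. Clearly (i) implies (ii).

\emph{Step 1: the guarantee.} Given a solution of \eqref{eq:lq}, the active mode satisfies $1/(2d)\le\bar v/2\le v_\sigma\le q^q$ at $x/|x|$. Hence $V_\sigma(x):=|x|^2v_\sigma(x/|x|)^{-1/q}$ lies between $|x|^2/q$ and $(2d)^{1/q}|x|^2$.

Taking $s=v_\sigma^{1/q}$ in \eqref{eq:lq} gives $\mathcal D_{\sigma w}v_\sigma\ge q\,l_{\sigma w}v_\sigma^{1+1/q}$. This means that $\dot V_\sigma\le-l_{\sigma w}$ between switches. Each switch multiplies $V_\sigma$ by $2^{-1/q}$. The direction $x/|x|$ moves at a bounded speed, so a dwell time follows as in Theorem \ref{th:sound}. Exponential stability and the cost bound follow, and (iii) implies (i).

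\emph{Step 2: quadratic forms.} Assume that $V^*\le\Gamma-1$ on $\Sph$, for some constant $\Gamma$, and let $0<\eps<1/4$. For each $x_0\in\Sph$ choose a strategy with worst-case cost at most $V^*(x_0)+\eps$. Along its motions,
\[
c(t):=V^*(x_0)+2\eps-\int_0^tl_{\sigma w}\in[\eps,\Gamma].
\]
Choose $\delta\in(0,1)$ with $\eps/\delta^2>2\Gamma$. Stop each motion when $|x(t)|$ first equals $\delta$, which happens by the time $T:=\Gamma/(\lambda\delta^2)$. Let $\Sc$ be the closure of the set of all triples $(t,x(t),c(t))$ up to stopping. It is compact.

Let $\mu(t):=Me^{3L(T-t)}$ with $M>\max(2\Gamma,L/(\lambda\eps))$. For $(t,y,c)\in\Sc$ define the positive definite quadratic form
\[
\Psi_{t,y,c}(x):=\min_{\alpha\in\R}\big(c\,\alpha^2+\mu(t)\,|x-\alpha y|^2\big).
\]
Their minimum $U$ is continuous and positive on $\Sph$, where $U\le V^*+2\eps\le\Gamma$.

Fix $a\in\Sph$. Let $(t,y,c)$ and $\alpha$ attain $U(a)$, and write $\Psi_a:=\Psi_{t,y,c}$, $\mu:=\mu(t)$ and $e:=a-\alpha y$. If $|y|=\delta$, then $U(a)>2\Gamma(|\alpha y|^2+|e|^2)\ge\Gamma$, which is false. So $|y|>\delta$, and motions near $(t,y,c)$ can be continued within $\Sc$ for a fixed time.

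Keep $\alpha$ fixed and repeat the minimality argument in Step 2 of Proposition \ref{prop:pieces}. It gives a mode $j=j(a)$ such that
\[
l_{jw}(\alpha y)+3L\mu|e|^2+2\mu\,e\cdot A_{jw}(\alpha y)\le0\quad\text{for all }w .
\]
We have $\nabla\Psi_a(a)=2\mu e$, and $l_{jw}(a)-l_{jw}(a-e)\le2L|e|$ by convexity. Therefore
\[
\nabla\Psi_a(a)\cdot A_{jw}a+l_{jw}(a)\le-L\mu|e|^2+2L|e|\le L/\mu\le\eps\,l_{jw}(a).
\]

\emph{Step 3: localization.} Put $\hat U:=U/(1-2\eps)$ and
\[
\Phi_a(x):=\frac{\Psi_a(x)}{1-2\eps}+|x|^2-(a\cdot x)^2 .
\]
By Step 2, the quadratic forms $\nabla\Phi_a\cdot A_{j(a)w}x+l_{j(a)w}$ are at most $-\eps\lambda$ at $x=\pm a$. Their coefficients are bounded uniformly in $a$. On $\Sph$ we also have $\Phi_a\ge\hat U+1-(a\cdot x)^2$. So there is $\theta\in(0,\eps)$ such that, for all $a,x\in\Sph$ and all $w$,
\begin{equation}\label{eq:lqnear}
\Phi_a(x)\le\hat U(x)+2\theta\ \Longrightarrow\
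\nabla\Phi_a(x)\cdot A_{j(a)w}x+l_{j(a)w}(x)\le-\eps\lambda/2 .
\end{equation}
Since $\Phi_a(a)=\hat U(a)$, compactness gives a finite set $Z\subset\Sph$ with $\min_{a\in Z}\Phi_a\le\hat U+\theta$ on $\Sph$.

\emph{Step 4: summation.} Let $Z_j:=\{a\in Z:j(a)=j\}$ and $v_j:=\sum_{a\in Z_j}\Phi_a^{-q}$. These functions are homogeneous of degree $-2q$, so $\mathcal D_{jw}v_j=\nabla v_j\cdot A_{jw}x$ on $\Sph$. H\"older's inequality gives $v_j^{1+1/q}\le|Z|^{1/q}\sum_{a\in Z_j}\Phi_a^{-q-1}$. Hence, on $\Sph$,
\begin{multline*}
\mathcal D_{jw}v_j+\bar v-2v_j-q\,l_{jw}v_j^{1+1/q}\\
\ge\frac1m(\hat U+\theta)^{-q}
-q\sum_{a\in Z_j}\Phi_a^{-q-1}\Big[\nabla\Phi_a\cdot A_{jw}x+|Z|^{1/q}l_{jw}+\frac{2\Phi_a}q\Big].
\end{multline*}
For large $q$, \eqref{eq:lqnear} makes the bracket negative wherever $\Phi_a\le\hat U+2\theta$. The other terms subtract at most $C'q(\hat U+2\theta)^{-q}$, with $C'$ independent of $q$ and $x$. Since $\hat U$ is bounded on $\Sph$, the right side is positive on $\Sph$ for all large $q$. For large $q$ we also have, on $\Sph$, $v_j<q^q$, $\bar v>0$ and
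\[
\bar v^{-1/q}\le m^{1/q}(\hat U+\theta)<\frac{V^*+2\eps}{1-2\eps}+2\eps ,
\]
where the last inequality has a uniform gap.

Fix such a $q$, and approximate the $v_j$ by polynomials in the $\mathcal C^1$ norm near $\Sph$. The strict inequalities persist. By \eqref{eq:legendre} and Putinar's theorem, these polynomials satisfy \eqref{eq:lq} for all large $d$. This proves (iii), and the last assertion follows because $\eps$ is arbitrary.
\end{proof}

\section{Example}\label{sec:ex}

Take a rotation and a saddle, without disturbance:
\[
A_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad l_1=l_2=|x|^2 .
\]
This standard system is stabilizable: rotate until the state reaches the vertical axis, then use the second mode.

The classical Lyapunov--Metzler inequalities \cite{GC} require matrices $P_j\succ0$ and rates $\pi_{ji}\ge0$ such that
\[
A_j^\top P_j+P_jA_j+\sum_{i\ne j}\pi_{ji}(P_i-P_j)\prec0\quad\text{for all }j .
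\]
They have no solution here. Indeed, choose $j$ minimizing $\det P_j$, multiply by $P_j^{-1}$ and take the trace. Since $\operatorname{tr}A_j=0$, we would get
\[
\sum_{i\ne j}\pi_{ji}\big(\operatorname{tr}(P_j^{-1}P_i)-2\big)<0 .
\]
But $\operatorname{tr}(P_j^{-1}P_i)\ge2\sqrt{\det P_i/\det P_j}\ge2$. The same argument applies if each mode is listed several times.

So no choice of Metzler matrix lets the bilinear method certify even stability. By Theorem \ref{th:lq}, the LMI \eqref{eq:lq}, with two polynomials and a fixed Metzler matrix, is feasible for suitable $q$ and $d$. It yields stabilizing laws whose certified cost is arbitrarily close to optimal.

\end{document}
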